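# Optimal Accuracy Exponents under SETH for Monotone Aggregative Games with a Continuum of Linear Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast an equilibrium can be computed in a class of nonatomic aggregative games with a $d$-dimensional continuum of types, for every fixed $d$. The players share a polytope of actions, face polyhedral coupling constraints, and pay monotone prices plus a cost that is bilinear in type and action. The task is to compute, to a prescribed number of digits, the aggregate of a variational Wardrop equilibrium of a game whose marginal costs are within $\varepsilon$ of the given ones.

Up to a factor polynomial in the input length, approximation by finitely many types does this in time $\varepsilon^{-d}$. For congestion games, whose action polytope has 0/1 vertices, we give an algorithm with time $\varepsilon^{-d/2}$. Under the Strong Exponential Time Hypothesis (SETH), no algorithm lowers either exponent once the aggregate is requested with error $\varepsilon^{d+1}$ and $\varepsilon^{\lceil d/2\rceil}$ respectively. In particular, under SETH the optimal exponent for traffic assignment with a uniformly distributed sensitivity to tolls is $1/2$.

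## 1. Introduction

A game with infinitely many types of players can be solved approximately by grouping the players into finitely many types. We ask whether this is the fastest way to solve it.

**A motivating example.** A road authority wants to predict the traffic on a tolled network. Each driver weighs money against time, and the authority knows the continuous distribution of the weight. It can split the drivers into $\nu$ classes and solve the resulting multiclass problem, which misstates the drivers' costs by about $1/\nu$.

If the drivers also differ in how they value distance or reliability, so that a type has $d$ coordinates, the same accuracy takes $\nu^d$ classes. Yet the whole model is described by a short list of numbers. Could an algorithm that reads this description do better, or even run in time polynomial in the number of digits of accuracy?

Jacquot and Wan [13] developed the general theory behind this procedure. They defined variational Wardrop equilibria (VWE) for games with infinitely many types and coupling constraints. They also proved that, under strong monotonicity, equilibria of finite-type approximations converge. For types described by $d$ parameters, their meshgrid construction uses $O(\varepsilon^{-d})$ types to bring all marginal costs within $\varepsilon$. We take this guarantee as the specification of a computational problem, and allow any algorithm to meet it.

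**Main results.** We consider costs $\langle x,c(X)+Bs\rangle$. Here $x$ is an action in a polytope, $X$ is the aggregate, $c$ is a monotone polynomial map, and the type $s\in[0,1]^d$ has a polynomial density. The game need not have a potential, and $X$ may be subject to linear constraints.

An $\varepsilon$-VWE is an exact VWE after each player's marginal costs are changed by at most $\varepsilon$. We ask for its aggregate within an error $\zeta$. The input length $L$ counts the digits of $\varepsilon$ and $\zeta$.

| Action polytope | Running time, for every $\zeta$ | Exponent optimal under SETH, already for |
|---|---|---|
| arbitrary | $\varepsilon^{-d}L^{O(1)}$ (Corollary 2.1) | $c(X)=c^0+X$, $\ \zeta=\varepsilon^{d+1}$ |
| 0/1 vertices | $\varepsilon^{-d/2}L^{O(1)}$ (Theorem 3.1) | acyclic networks, constant prices, $\ \zeta=\varepsilon^{\lceil d/2\rceil}$ |

The last column is Theorem 4.1. Thus, under SETH, the meshgrid has the best possible exponent in general, even for aggregatively strongly monotone games. For congestion games its exponent can be halved, and no further.

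The faster algorithm does not reduce the number of types. It perturbs the game so that the demand of the whole continuum can be integrated quickly.

**Related work.** Traffic equilibrium with a continuously distributed value of time was studied by Leurent [14], Dial [7], and Marcotte and Zhu [15]. Multidimensional types appear in Calderone and Ratliff [4]. Recent algorithms are due to Xie et al. [20] and to Aguirre, Kleywegt and Monteiro [1]. We know of no earlier matching upper and lower bounds on running time for these models.

Our upper bound uses several classical ideas. The exponent $d/2$ governs the approximation of one convex body by polytopes [3, 9], and our volume estimate uses the change of variables of Minty [16]. Counting faces by lattice volume goes back to Andrews [2]. Bounds for parametric programs with integer data are given in [5, 21]. An equilibrium computation needs more than these results give: one perturbation of the game must work at all prices simultaneously. The passage from demand to equilibrium uses the accuracy certificates of Nemirovski, Onn and Rothblum [18].

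Our hard networks build on the recursion of Carstensen [5], Mulmuley and Shah [17], and Gajjar and Radhakrishnan [10] for parametric shortest paths. The use of a block, its mirror image and a layer of links comes from them. The coefficient bounds in [10, 17] are superpolynomial in the number $M$ of optimal paths, whereas a sharp exponent requires coefficients of size about $M^2$. We therefore give a new construction.

Disser and Skutella [8] encoded an NP-hard question in the use of one arc by a parametric minimum-cost flow. Our reduction also tests one arc, and its answer must survive a different perturbation for every player.

**Structure.** Section 2 defines the problem and reduces it to the computation of demands. Section 3 gives the algorithm for congestion games. Section 4 proves the lower bounds. Section 5 works out a small example.

**Notation.** The Euclidean norm is $\|\cdot\|$ and Lebesgue measure is $\operatorname{vol}$. The dimension $d\ge1$ is fixed, and all implied constants, including those in exponents, may depend on it. Running times count bit operations. A *route* of a network is a path from its origin to its destination.

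## 2. Linear Types, Coupling Constraints and Approximate Equilibrium

### 2.1. Games with linear types

**Definition 2.1 (Game with linear types).** Such a game consists of:

i) players $\theta\in\Theta=[0,1]$ and a measurable type map $\theta\mapsto s_\theta\in[0,1]^d$, whose law has a polynomial density $\varphi$;

ii) a nonempty action polytope $\mathcal X=\{x\in[0,1]^T:Px\le b\}$;

iii) costs $f_\theta(x,X)=\langle x,c(X)+Bs_\theta\rangle$, where $B\in[0,1]^{T\times d}$ and $c$ is a polynomial map that is monotone on $[0,1]^T$;

iv) a coupling constraint $A=\{X:GX\le g\}$, with $m\ge0$ rows, that meets $\mathcal X$.

It is a *congestion game* if all vertices of $\mathcal X$ lie in $\{0,1\}^T$.

Unit flows in a network, assignments, and choices of a given number of time slots all give congestion games. In the terminology of [13], games with linear types are public products games with finitely parameterized characteristics.

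A *profile* is a measurable map $\theta\mapsto x_\theta\in\mathcal X$, and its *aggregate* is $X=\int x_\theta\,d\theta$. A profile $x^*$ with $X^*\in A$ is a VWE if
$$\int_\Theta\langle c(X^*)+Bs_\theta,\ x_\theta-x^*_\theta\rangle\,d\theta\ge0\quad\text{for every profile $x$ with }X\in A.\tag{1}$$

We use two results of [13], which remain valid when $Bs_\theta$ is replaced by any bounded measurable function of $\theta$. A VWE exists, because the game is monotone [13, Theorem 2.3]. Without coupling constraints, (1) holds if and only if almost every player minimizes her cost given $X^*$ [13, Theorem 2.1].

### 2.2. Approximate VWE

**Definition 2.2 ($\varepsilon$-VWE).** A profile is an $\varepsilon$-VWE if it is a VWE for the costs $f_\theta(x,X)+\langle e_\theta,x\rangle$, for some measurable $e$ with $\|e_\theta\|_\infty\le\varepsilon$ for all $\theta$.

This includes every VWE of an approximating game that has the same constraints and whose cost gradients are uniformly within $\varepsilon$ of the original ones.

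**Definition 2.3 (Problem $\mathrm{EQ}_d$).** The input is a game with linear types and two numbers $\varepsilon,\zeta\in(0,1)$. The output is a vector $\hat X$ such that $\|\hat X-X\|_\infty\le\zeta$ for the aggregate $X$ of some $\varepsilon$-VWE.

All numbers are rational and written in binary, except degrees of polynomials, which are written in unary. The total length is $L$. Monotonicity and the 0/1 property are promises on the input.

**Remark 2.1.** Suppose that $c$ is strongly monotone with modulus $\beta$. Adding the inequalities (1) for a VWE $x^*$ and an $\varepsilon$-VWE $x$ gives
$$\beta\|X-X^*\|^2\le\int\langle e_\theta,x^*_\theta-x_\theta\rangle\,d\theta\le T\varepsilon .$$
An algorithm for $\mathrm{EQ}_d$ therefore also approximates the exact aggregate.

### 2.3. From demand to equilibrium

Let $r:[0,1]^d\to\mathbb R^T$ be a Borel map such that
$$\|r(s)-Bs\|_\infty\le\varepsilon/2\quad\text{for all }s.\tag{2}$$
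A *demand at* $p\in\mathbb R^T$ is the aggregate of a profile in which almost every $x_\theta$ minimizes $\langle p+r(s_\theta),\cdot\rangle$ over $\mathcal X$.

**Proposition 2.1.** *Suppose that, for every rational $p$ and integer $n\ge1$, some demand at $p$ can be computed within $2^{-n}$ in time $N\,(L+n+\operatorname{size}(p))^{O(1)}$. Then $\mathrm{EQ}_d$ can be solved in time $N L^{O(1)}$.*

Put $\tilde c(X)=c(X)+\frac\varepsilon2X$, and let $x^*$ be a VWE for the costs $\langle x,\tilde c(X)+r(s_\theta)\rangle$. By (2), it is an $\varepsilon$-VWE of the original game. We first bound its multipliers.

**Lemma 2.1.** *There are a bound $R=2^{L^{O(1)}}$, depending only on $L$, and $\mu^*\in[0,R]^m$ with the following properties. First, $\langle\mu^*,g-GX^*\rangle=0$. Second, with $p^*=\tilde c(X^*)+G^\top\mu^*$, the profile $x^*$ minimizes $\int\langle p^*+r(s_\theta),x_\theta\rangle\,d\theta$ over all profiles.*

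*Proof.* Let $I(x)=\int\langle\tilde c(X^*)+r(s_\theta),x_\theta\rangle\,d\theta$. The integrand is bounded in absolute value by some $R_0=2^{L^{O(1)}}$. By (1), $x^*$ minimizes $I$ subject to $X\in A$.

Take any profile $x$. Using a triangulation of $\mathcal X$, write $x_\theta=\sum_v\pi_\theta(v)v$ measurably as a convex combination of vertices, and put $\pi=\int\pi_\theta\,d\theta$. Consider the feasible system
$$\pi'\ge0,\qquad\sum_v\pi'(v)=1,\qquad G\sum_v\pi'(v)v\le g .$$
It has $2^{L^{O(1)}}$ unknowns. After expansion along the rows $\pi'\ge0$, each nonzero minor of its matrix has order at most $m+1$ and entries of length $L^{O(1)}$. The inverses of its nonsingular submatrices thus have entries bounded by $2^{L^{O(1)}}$.

By [19, Theorem 10.5], a solution for one right-hand side is near a solution for any other feasible right-hand side. In the maximum norm, the Lipschitz constant is at most the number of unknowns times the bound on these inverses. Hence there is a solution $\pi'$ with
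$$\|\pi-\pi'\|_1\le H\|(GX-g)_+\|_1,\qquad H=2^{L^{O(1)}}.$$

Choose a Markov kernel that sends $\pi$ to $\pi'$ and moves mass $\|\pi-\pi'\|_1/2$, and apply it to every $\pi_\theta$. The resulting profile has its aggregate in $A$. With $R=R_0H$, it follows that
$$I(x^*)\le I(x)+R\|(GX-g)_+\|_1=\max_{\mu\in[0,R]^m}\big(I(x)+\langle\mu,GX-g\rangle\big).$$

The pairs $(I(x),X)$ form a bounded convex set. By the minimax theorem, a single $\mu^*\in[0,R]^m$ satisfies $I(x^*)\le I(x)+\langle\mu^*,GX-g\rangle$ for all $x$. Taking $x=x^*$ gives the first property, and the second follows. ∎

*Proof of Proposition 2.1.* Let $\Omega=[0,1]^T\times[-R',R']^T\times[0,R]^m$, where $R'=2^{L^{O(1)}}$ is large enough that $z^*=(X^*,p^*,\mu^*)\in\Omega$. For $z=(X,p,\mu)\in\Omega$ and a demand $D$ at $p$, put
$$Z=\big(\tilde c(X)+G^\top\mu-p,\ \ X-D,\ \ g-GX\big).$$
Expanding gives
$$\langle Z,z-z^*\rangle=\langle\tilde c(X)-\tilde c(X^*),X-X^*\rangle+\langle X^*-D,p-p^*\rangle+\langle g-GX^*,\mu-\mu^*\rangle .$$
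The second term is nonnegative by optimality at $p$ and at $p^*$. The third is nonnegative by Lemma 2.1. Therefore
$$\langle Z,z-z^*\rangle\ge\tfrac\varepsilon2\|X-X^*\|^2.\tag{3}$$

Let $\delta=\varepsilon\zeta^2/4$, and run the central-cut ellipsoid method [11, Theorem 3.2.1] from a ball containing $\Omega$. At a centre outside $\Omega$, cut with a violated constraint of $\Omega$. At a centre $z_i=(X_i,p_i,\mu_i)\in\Omega$, compute $\hat Z_i$ within $\delta/\operatorname{diam}\Omega$ of a vector $Z_i$ as above, and keep the half-space $\langle\hat Z_i,z_i-z\rangle\ge0$. Stop if $\hat Z_i=0$.

All $\|\hat Z_i\|$ are at most $2^{L^{O(1)}}$. We can therefore fix $\omega=2^{-L^{O(1)}}$ in advance so that $\omega\|\hat Z_i\|\operatorname{diam}\Omega\le\delta$. After $L^{O(1)}$ steps, with centres of length $L^{O(1)}$, the ellipsoid has smaller volume than $\omega\Omega$. So for every $z\in\Omega$, some point of $z+\omega(\Omega-z)\subset\Omega$ has been cut off. This gives
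$$\min_i\langle\hat Z_i,z_i-z\rangle\le\delta\quad\text{for all }z\in\Omega,$$
which also holds if the method stopped early.

By duality, there is a probability vector $\xi$ with $\sum_i\xi_i\langle\hat Z_i,z_i-z\rangle\le\delta$ on $\Omega$. Since $\Omega$ is a box, a linear program of polynomial size finds it. Taking $z=z^*$ and using (3), we get $\frac\varepsilon2\sum_i\xi_i\|X_i-X^*\|^2\le2\delta$. Hence $\hat X=\sum_i\xi_iX_i$ is within $\zeta$ of $X^*$. ∎

**Corollary 2.1 (Cost of the meshgrid).** *Problem $\mathrm{EQ}_d$ can be solved in time $\varepsilon^{-d}L^{O(1)}$.*

*Proof.* Following [13, Section 3.3], divide $[0,1]^d$ into $\nu^d$ equal cubes, with $\nu=\lceil2d/\varepsilon\rceil$. Put $r(s)=Bu$ on the cube with lowest corner $u$. Then (2) holds. A demand takes one linear program and one integral of $\varphi$ per cube. ∎

## 3. Approximating an Infinite-type Congestion Game

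### 3.1. The rounded game

If $B$ has rank $d$, a map $r$ satisfying (2) takes $\Omega(\varepsilon^{-d})$ values as $\varepsilon\to0$. So a better choice of finitely many types cannot improve the exponent. Instead we round both factors of $Bs$ and discard only the product of the two rounding errors.

Let $\nu=\lceil\sqrt{2d/\varepsilon}\,\rceil$ and $h=1/\nu$. Write $B=B'+B''$, where $B'$ is obtained by rounding each entry down to a multiple of $h$. The *cells* are the cubes $S_u=u+[0,h]^d$, for $u\in\{0,h,\dots,1-h\}^d$. Define
$$r(s)=B's+B''u\qquad(s\in S_u),\tag{4}$$
choosing any one cell on common boundaries. Then $Bs-r(s)=B''(s-u)$ has entries in $[0,dh^2]$, so (2) holds.

### 3.2. Computation of the aggregate equilibrium profile

**Theorem 3.1 (Algorithm for congestion games).** *For every fixed $d$, problem $\mathrm{EQ}_d$ for congestion games can be solved deterministically in time $\varepsilon^{-d/2}L^{O(1)}$.*

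The players of one cell may use many different actions. The next two lemmas show that, at every price, the average cell is nevertheless simple. The third turns this into an algorithm.

Fix $p\in\mathbb R^T$. For $x\in\mathcal X$, put $\sigma(x)=B'^\top x\in[0,T]^d$. If $x$ is a vertex, then $\sigma(x)\in h\mathbb Z^d$. This is the only use of the 0/1 property. Let
$$W_u(s)=\min_{x\in\mathcal X}\ \langle p+B''u,x\rangle+\langle s,\sigma(x)\rangle\qquad(s\in S_u).$$
Let $\Sigma_u$ be the compact set of all $\sigma(x)$ such that $x\in\mathcal X$ attains this minimum for some $s\in S_u$. Put $U_u=\Sigma_u+[-h,h]^d$.

**Lemma 3.1.** *We have $\sum_u\operatorname{vol}(U_u)=O(T^{2d})$, uniformly in $p$ and $\nu$.*

*Proof.* The translates $U_u-u$ lie in $[-2,T+1]^d$. It suffices to show that each of them meets only $O(T^d)$ others.

Suppose that $U_u-u$ meets $U_{u'}-u'$, and that $w=u-u'\ne0$. There are $s\in S_u$ and $s'\in S_{u'}$, with corresponding minimizers $x$ and $x'$, such that
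$$\|s-s'-w\|_\infty\le h,\qquad\|\sigma(x)-\sigma(x')-w\|_\infty\le2h .$$
Adding the optimality inequalities of $x$ and $x'$ gives
$$\langle s-s',\sigma(x)-\sigma(x')\rangle\le-\langle B''w,x-x'\rangle\le Th\|w\|_1 .$$
The left side is at least $\|w\|^2-3h\|w\|_1-2dh^2$. Since $h\le\|w\|_1$ and $\|w\|_1^2\le d\|w\|^2$, we obtain $\|w\|_1\le d(T+3+2d)h$. There are $O(T^d)$ such $w\in h\mathbb Z^d$. ∎

Consider the $(d+1)$-dimensional polytope
$$K_u=\{(s,y):s\in S_u,\ -1-\|p\|_1\le y\le W_u(s)\}.$$
Its bottom facet is disjoint from the graph of $W_u$. A *flag* of $K_u$ is a chain of faces $F_0\subset\dots\subset F_d$ with $\dim F_i=i$.

**Lemma 3.2.** *The polytopes $K_u$ have $O(T^{2d}\nu^d)$ flags in total.*

*Proof.* Each of the $2^d$ bottom vertices of $K_u$ belongs to $(d+1)!$ flags.

Consider a vertex $(s,W_u(s))$. Its normal cone is generated by two kinds of vectors:

- $(-\sigma(x),1)$, where $x$ is a vertex of $\mathcal X$ that is optimal at $s$;
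- $(n,0)$, where $n$ is the outer unit normal of a facet of $S_u$ containing $s$.

The flags through this vertex correspond bijectively to the flags of the cone.

Triangulate the cone using these generators. The triangulation restricts to a triangulation of every face. Hence each flag of the cone spans the same chain of subspaces as a flag of some full-dimensional simplicial cone of the triangulation. There are thus at most $(d+1)!$ flags per simplicial cone.

Let such a simplicial cone have generators $(-\sigma_0,1),\dots,(-\sigma_l,1)$ and $(n_1,0),\dots,(n_{d-l},0)$. Its section at height $1$ contains the prism
$$\operatorname{conv}(-\sigma_0,\dots,-\sigma_l)+[0,h]n_1+\dots+[0,h]n_{d-l}\ \subset\ -U_u .$$
The volume of this prism is
$$\frac1{l!}\,\big|\det(\sigma_1-\sigma_0,\dots,\sigma_l-\sigma_0,hn_1,\dots,hn_{d-l})\big|\ \ge\ \frac{h^d}{d!},$$
because the columns are linearly independent vectors of $h\mathbb Z^d$.

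Normal cones of distinct vertices have disjoint interiors, so all the prisms obtained from $K_u$ have disjoint interiors. Therefore $K_u$ has at most $(d+1)!\,\big(2^d+d!\,\nu^d\operatorname{vol}(U_u)\big)$ flags. Sum over $u$ and apply Lemma 3.1. ∎

**Lemma 3.3.** *For rational $p$, the flags of $K_u$ can be listed in time $(L+\operatorname{size}(p))^{O(1)}$ per flag.*

*Proof.* We use gift wrapping [6]. By linear programming duality, $K_u$ is the projection of an explicit polyhedron of polynomial size. We can therefore optimize over its intersection with a rational affine subspace, and find the affine hull of this intersection, in polynomial time.

Each vertex of $K_u$ is determined by $d+1$ equations of polynomial length, and so has polynomial length. Represent a face by the equations of its affine hull in reduced echelon form.

Put $F_{-1}=\emptyset$ and $F_{d+1}=K_u$. Given a flag and $0\le i\le d$, exactly one face other than $F_i$ lies strictly between $F_{i-1}$ and $F_{i+1}$. For $i=0$, it is the other endpoint of $F_1$.

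For $i\ge1$, project $F_{i+1}$ along the affine hull of $F_{i-1}$. The image is a polygon. Choose coordinates $(y_1,y_2)$ in which $F_{i-1}$ is the origin, $F_i$ lies on the nonnegative $y_1$-axis, and $y_2\ge0$ on the polygon. The other face is given by $y_1=\rho y_2$, where $\rho$ is the largest number such that $y_1\ge\rho y_2$ on the polygon. This is a rational of polynomial length. Bisection, with one linear program per step, followed by continued fractions finds it exactly.

Any two flags of a polytope are connected by such exchanges. A graph search, started from a flag of the bottom cube and storing visited flags in a balanced search tree, lists them all. ∎

*Proof of Theorem 3.1.* We compute a demand at $p$ for the map (4). List the flags of every $K_u$. For a face $F$, let $v(F)$ be its lexicographically least vertex.

Each face $F$ of positive dimension is dissected into the pyramids with apex $v(F)$ over its facets. By induction, the nondegenerate simplices $\operatorname{conv}(v(F_0),\dots,v(F_d))$ dissect the facets of $K_u$. Keep those that lie in the graph of $W_u$. Their projections $\Delta$ dissect $S_u$, and $W_u$ is affine on each of them.

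For each $\Delta$, find a vertex $x_\Delta$ of $\mathcal X$ that is optimal at the barycentre of $\Delta$. Its cost minus $W_u$ is affine and nonnegative on $\Delta$, and vanishes at an interior point. So $x_\Delta$ is optimal throughout $\Delta$, and
$$\sum_u\sum_{\Delta\subset S_u}x_\Delta\int_\Delta\varphi(s)\,ds$$
is a demand at $p$.

In fixed dimension each term is computable in polynomial time. We round the terms to polynomially many bits before adding them. By Lemmas 3.2 and 3.3, Proposition 2.1 applies with $N=\nu^d=O(\varepsilon^{-d/2})$. ∎

**Remark 3.1.** Corollary 2.1 and Theorem 3.1 extend to several explicitly listed populations, such as origin–destination pairs, each with its own polytope, matrix and density. The demands add up, and Lemma 2.1 uses one probability vector per population.

## 4. Optimality of the Two Exponents

### 4.1. Lower bounds on running time

SETH [12] states that for every $\eta>0$ there is a $w$ such that satisfiability of $w$-CNF formulas with $v$ variables cannot be decided in time $O(2^{(1-\eta)v})$. It implies that there is no $\eta>0$ for which satisfiability of arbitrary CNF formulas $F$ is decidable in time $2^{(1-\eta)v}|F|^{O(1)}$. We use only this consequence.

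**Theorem 4.1 (Optimality).** *Assume SETH, and fix $d\ge1$ and $\eta>0$. The following statements hold even for uniformly distributed types and without coupling constraints.*

*i) No algorithm solves $\mathrm{EQ}_d$ for congestion games in time $\varepsilon^{-d/2+\eta}L^{O(1)}$. This is already so when $\mathcal X$ is the set of unit flows of an acyclic network, $c$ is a constant in $[0,1]^T$, and $\zeta=\varepsilon^{\lceil d/2\rceil}$.*

*ii) No algorithm solves $\mathrm{EQ}_d$ in time $\varepsilon^{-d+\eta}L^{O(1)}$. This is already so when $c(X)=c^0+X$ with $c^0\in[0,1]^T$, and $\zeta=\varepsilon^{d+1}$.*

The reduction assigns a small cube of types to each truth assignment. It rests on two lemmas, the first of which is proved in Section 4.2.

In a *labelled* network each arc carries a polynomial. The label of a path is the sum of the labels of its arcs.

**Lemma 4.1.** *Let $k\ge4$ and $M=2^{k^2}$. In time $2^{O(k)}$ one can construct an acyclic network $\mathcal N$, labelled by polynomials in a variable $\lambda$, with the following properties.*

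*i) Each arc has a label $\omega(\lambda-u)^2$ or $-\omega u^2$, where $u$ is an integer with $|u|\le3M$ and $\omega\in\{1,\frac12,\frac14,\dots,4^{-k}\}$.*

*ii) All routes have the same number of arcs, and their labels are monic quadratics.*

*iii) For each $t\in\{0,\dots,M-1\}$ there is a route $R_t$ with label $(\lambda-t)^2$. The label of every other route is at least $1$ for all real $\lambda$.*

*iv) Given prescribed values for some of the $k^2$ binary digits of $t$, one can delete arcs, in time $2^{O(k)}$, so that $R_t$ survives exactly when $t$ has these digits.*

Let $F$ be a CNF formula with $v$ variables and $J\ge1$ nonempty clauses. Let $k\ge4$ be the least integer with $d(k^2-4)\ge v$, and let $M=2^{k^2}$. Then
$$k=O(\sqrt v),\qquad M^d=2^{v+O(\sqrt v)}.\tag{5}$$

**Lemma 4.2.** *In time $2^{O(k)}|F|^{O(1)}$ one can construct an acyclic network with $E$ arcs, a distinguished arc $a^*$, and arc weights*
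$$w_a(s)=w_{a0}+\sum_{i=1}^dw_{ai}s_i,\qquad0\le w_{ai}\le\frac1{10E}\quad(0\le i\le d),$$
*such that the following hold with $\gamma=1/(880JEM^2)$.*

*i) If $F$ is unsatisfiable and $s\in[-\frac14,\frac54]^d$, then every route through $a^*$ is heavier, by at least $\gamma$, than some route avoiding $a^*$.*

*ii) If $F$ is satisfiable, there is $\bar s\in[\frac12,\frac34]^d$ such that, whenever $\|s-\bar s\|_\infty\le1/M$, every route avoiding $a^*$ is heavier, by at least $\gamma$, than some route through $a^*$.*

*Proof.* Call $t\in\{0,\dots,M-1\}^d$ a *code* if each $t_i$ is even and has leading binary digits $100$. This leaves $d(k^2-4)$ free digits. We read $v$ of them as a truth assignment.

Let $\mathcal N^d$ consist of $d$ copies of $\mathcal N$ in series, the $i$-th in the variable $\lambda_i$. Build a network in three steps.

1. For each occurrence of a literal, take a copy of $\mathcal N^d$. Use Lemma 4.1.iv) to prescribe the fixed digits of a code and the digit that makes the literal true.
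2. Join the literals of each clause in parallel and the clauses in series. Divide all labels by $J$, and put an arc $a^*$ with label $-1/(2J)$ in front.
3. Join the result in parallel with an intact copy of $\mathcal N^d$. Extend this copy by arcs with label $0$, so that all routes have the same number of arcs.

Every route label has quadratic part $\|\lambda\|^2$.

Fix $\lambda\in[0,M-1]^d$, and put $\rho=\sum_i\operatorname{dist}(\lambda_i,\mathbb Z)^2$. By Lemma 4.1.iii), every route of $\mathcal N$ has label at least $\operatorname{dist}(\lambda_i,\mathbb Z)^2$ at $\lambda_i$. It follows that the least label of a route avoiding $a^*$ is exactly $\rho$.

Suppose that $F$ is unsatisfiable, and let $t$ be a point of $(2\mathbb Z)^d$ nearest to $\lambda$. A route through $a^*$ crosses $dJ$ copies of $\mathcal N$. If, for every $i$, it followed $R_{t_i}$ in each copy with variable $\lambda_i$, then $t$ would be a satisfying code.

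So in some copy it follows either $R_{t'}$ with $t'\ne t_i$ even, or a route not of this form. In both cases its label in that copy is at least $1\ge\operatorname{dist}(\lambda_i,\mathbb Z)^2+\frac34$ before division by $J$. Its total label is therefore at least
$$\rho+\frac3{4J}-\frac1{2J}=\rho+\frac1{4J}.$$

Suppose instead that $t$ is a satisfying code and $\|\lambda-t\|_\infty\le\frac12$. Choosing a true literal in each clause gives a route through $a^*$ with label $\rho-\frac1{2J}$.

Finally, delete the terms of degree two from all arc labels, and substitute $\lambda_i=M(\frac14+\frac{s_i}2)$. By Lemma 4.1.i), each label becomes an affine function of $s$ whose coefficients are at most $11M^2$ in absolute value. Add $11M^2$ to all $d+1$ coefficients of every arc, and divide by $220EM^2$. The deletion and the addition do not change differences between routes, and the division turns $\frac1{4J}$ into $\gamma$.

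The substitution maps $[-\frac14,\frac54]$ into $[0,M-1]$, which proves i). For ii), take $\bar s_i=2t_i/M-\frac12$ and note that $M/2\le t_i<5M/8$. ∎

*Proof of Theorem 4.1.* Take the network of Lemma 4.2. Since it is acyclic, its unit flows are the convex combinations of its routes. A flow that minimizes a linear cost is thus a combination of optimal routes.

i) Let $\mathcal X$ be the set of unit flows. Put $c\equiv(w_{a0})_a$, $B=(w_{ai})_{a,\,i\ge1}$ and $\varepsilon=\gamma/(2E)$.

A perturbation $e_\theta$ changes the cost difference of two routes by at most $E\varepsilon<\gamma$. Hence every $\varepsilon$-VWE has $X_{a^*}=0$ if $F$ is unsatisfiable, and $X_{a^*}\ge M^{-d}$ otherwise. Since $\varepsilon^{\lceil d/2\rceil}<M^{-d}/2$, a solution of $\mathrm{EQ}_d$ decides satisfiability.

ii) Let $\varepsilon=1/(100JEM)$ and
$$\mathcal X=\Big\{(\varepsilon\psi,y_0,\dots,y_d):\ \psi\text{ is a unit flow},\ \ y_i=\sum_aw_{ai}\psi_a\Big\}.$$
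Let $c(X)=c^0+X$, where $c^0$ is $1$ on the coordinate $y_0$ and $0$ elsewhere. Let $Bs$ be $s_i$ on the coordinate $y_i$ for $i\ge1$, and $0$ elsewhere.

Consider an $\varepsilon$-VWE, and let $Y_i\in[0,\frac1{10}]$ be the aggregate of $y_i$. A player of type $s$ with perturbation $e$ has marginal costs
$$\alpha_0=1+Y_0+e_0,\qquad\alpha_i=s_i+Y_i+e_i\quad(i\ge1)$$
on the coordinates $y_0,\dots,y_d$. On the other coordinates her marginal costs are at most $2\varepsilon$ in absolute value.

Put $s_i'=\alpha_i/\alpha_0$. Then $\alpha_0\ge0.99$ and $s'\in[-\frac14,\frac54]^d$. Her cost difference between two routes is $\alpha_0$ times their weight difference at $s'$, up to an error of at most $2E\varepsilon^2<\gamma/2$. She therefore respects the comparisons of Lemma 4.2 at $s'$.

If $F$ is unsatisfiable, it follows that $X_{a^*}=0$. If $F$ is satisfiable, put $\hat s_i=(1+Y_0)\bar s_i-Y_i\in[0.4,0.825]$. Whenever $\|s-\hat s\|_\infty\le\frac1{2M}$, we have
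$$|s_i'-\bar s_i|=\frac{|s_i-\hat s_i+e_i-e_0\bar s_i|}{\alpha_0}\le\frac{1/(2M)+2\varepsilon}{0.99}\le\frac1M .$$
These players have mass $M^{-d}$, and almost all of them send their whole flow through $a^*$. So $X_{a^*}\ge\varepsilon M^{-d}>2\varepsilon^{d+1}$. Again a solution of $\mathrm{EQ}_d$ decides satisfiability.

In both cases the instance is built in time $2^{O(\sqrt v)}|F|^{O(1)}$, which also bounds $L$. By (5), the quantity $\varepsilon^{-d/2}$ in i) and the quantity $\varepsilon^{-d}$ in ii) are at most $2^{v+O(\sqrt v)}|F|^{O(1)}$. A smaller exponent would therefore decide satisfiability in time $2^{(1-\eta')v}|F|^{O(1)}$ for some $\eta'>0$, contradicting SETH. ∎

An exact VWE is an $\varepsilon$-VWE. Taking $\delta=\varepsilon^{d+1}$ in part ii) thus gives a lower bound for the distance to equilibrium, the error measure of [13, Theorem 3.1].

**Corollary 4.1.** *Assume SETH and let $\eta>0$. For games with linear types and $c(X)=c^0+X$, no algorithm approximates the unique equilibrium aggregate within $\delta$ in time $\delta^{-d/(d+1)+\eta}L^{O(1)}$. In particular, none runs in time polynomial in the size of the game and $\log(1/\delta)$.*

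### 4.2. Construction of the networks

*Proof of Lemma 4.1.* Put $D=2^k$ and $n=D/16$, so that $M=D^k$.

A *block* is a labelled acyclic graph with $n$ inputs and $n$ outputs, both numbered $0,\dots,n-1$. No arc enters an input or leaves an output. A *path* of a block joins an input to an output. We write $\frac12\mathcal F$ for the block $\mathcal F$ with all labels halved.

Call a triple of integers $(\delta,\kappa,z)$ *admissible* if $\delta\ge1$ and $|\kappa|n\le\delta/2$. For admissible triples we construct blocks $\mathcal C_j(\delta,\kappa,z)$ for $j\ge0$ and $\mathcal O_j(\delta,\kappa,z)$ for $j\ge1$, with two properties.

- **(P1)** For each input $i$ and each $t\in\{0,\dots,D^j-1\}$, there is a *regular* path from $i$ with index $t$ and label $(\lambda-z-\kappa i-\delta t)^2$. It ends at output $i$ in $\mathcal C_j$, and at output $(i+t)\bmod n$ in $\mathcal O_j$.
- **(P2)** Every other path has, for all $\lambda$, label at least $\delta^2/16$ in $\mathcal C_j$ and at least $\delta^2$ in $\mathcal O_j$.

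In particular, all path labels are nonnegative. We shall use the identity
$$\tfrac12(\lambda-\alpha)^2+\tfrac12(\lambda-\beta)^2=\Big(\lambda-\frac{\alpha+\beta}2\Big)^2+\Big(\frac{\alpha-\beta}2\Big)^2.\tag{6}$$

*The block $\mathcal C_0$.* Join each input $i$ to output $i$ by one arc with label $(\lambda-z-\kappa i)^2$.

*From $\mathcal C_{j-1}$ to $\mathcal O_j$.* For $l=0,\dots,16$, take
$$\mathcal F_l=\tfrac12\,\mathcal C_{j-1}(D\delta,\ 2\kappa-2\delta,\ z+\delta ln),\qquad\mathcal F_l'=\tfrac12\,\mathcal C_{j-1}(D\delta,\ 2\delta,\ z+\delta ln).$$
These triples are admissible, since $(2|\kappa|+2\delta)n\le3\delta n\le D\delta/2$.

Identify equally numbered inputs of the blocks $\mathcal F_l$ to form the inputs of $\mathcal O_j$. Form its outputs in the same way from the outputs of the blocks $\mathcal F_l'$. Whenever $r=ln+i'-i$ lies in $\{0,\dots,D-1\}$, add a *link* from output $i$ of $\mathcal F_l$ to input $i'$ of $\mathcal F_l'$. It has *level* $j$, *digit* $r$ and label $-u^2$, where
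$$u=(\kappa-\delta)i-\delta i',\qquad|u|\le\delta/2+2\delta(n-1)\le2\delta n .$$

A path of $\mathcal O_j$ consists of a path of some $\mathcal F_l$, a link, and a path of $\mathcal F_l'$. If one of its two parts is not regular, its label is at least
$$\frac12\cdot\frac{(D\delta)^2}{16}-4\delta^2n^2=4\delta^2n^2\ge\delta^2 .$$
If both parts are regular, with indices $t_1$ and $t_2$, then by (6) its label is
$$\Big(\lambda-z-\kappa i-\delta r-D\delta\,\frac{t_1+t_2}2\Big)^2+\Big(u+D\delta\,\frac{t_1-t_2}2\Big)^2-u^2 .$$
For $t_1\ne t_2$ this is at least $(6\delta n)^2-(2\delta n)^2\ge\delta^2$. For $t_1=t_2$ it equals $(\lambda-z-\kappa i-\delta t)^2$ with $t=Dt_1+r$, and we declare the path regular.

Given $i$ and $r$, the equation $i+r=ln+i'$ has exactly one solution with $0\le l\le16$ and $0\le i'<n$. So there is one regular path for each pair $(i,t)$. It ends at $i'=(i+t)\bmod n$, because $n$ divides $D$.

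*From $\mathcal O_j$ to $\mathcal C_j$.* Take two copies of $\frac12\mathcal O_j(\delta,\kappa,z)$, reverse the arcs of the second, and identify equally numbered outputs. The former inputs of the second copy become the outputs of $\mathcal C_j$. A path is now a pair of paths of $\mathcal O_j$ with a common output, and its label is the mean of their labels.

If one of the two is not regular, the label is at least $\delta^2/2$. Otherwise let them correspond to $(i,t)$ and $(i',t')$. If $t=t'$, the common output forces $i=i'$, and we obtain the regular path required by (P1). If $t\ne t'$, then
$$|\kappa(i-i')+\delta(t-t')|\ge\delta/2,$$
so the label is at least $\delta^2/16$ by (6). This completes the induction.

*The network.* Let $\mathcal N$ be $\mathcal O_k(1,0,0)$, with input $0$ as origin and all outputs merged into the destination. The numbers of arcs satisfy
$$|\mathcal C_0|=n,\qquad|\mathcal O_j|=34|\mathcal C_{j-1}|+nD,\qquad|\mathcal C_j|=2|\mathcal O_j| .$$
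Hence $|\mathcal N|\le68^kD^2=2^{O(k)}$. Property ii) follows by induction, and iii) is (P1) and (P2).

For i), note that blocks of index $j$ inside $\mathcal N$ have $\delta=D^{k-j}$ and $0\le z\le D+\dots+D^k\le2M$. Thus $|z+\kappa i|\le3M$ on the arcs of the blocks $\mathcal C_0$, and $|u|\le M$ on the links. Each label is halved fewer than $2k$ times.

For iv), write $t=\sum_{j=1}^kr_jD^{k-j}$ in base $D$. By induction, $R_t$ contains a link of every level $j$, and all its links of level $j$ have digit $r_j$. It suffices to delete the links whose digit contradicts the prescription. ∎

## 5. Illustration on a Two-Road Example

Take two parallel roads with $c(X)=X$, a toll $\tau\in(0,1]$ on the first, and a sensitivity $s$ uniform on $[0,1]$. At equilibrium the toll road carries $X_1^*=1/(2+\tau)$.

Replace $\tau s$ by a function $r_1(s)$ with $0\le\tau s-r_1(s)\le\rho$. A player takes the toll road if $r_1(s)<1-2X_1$, and avoids it if $r_1(s)>1-2X_1$. Hence $1-2X_1\le\tau X_1\le1-2X_1+\rho$, that is,
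$$0\le X_1-X_1^*\le\frac{\rho}{2+\tau}.$$

With $\nu$ cells, the meshgrid of Corollary 2.1 has $\rho=\tau/\nu$, and an error of this order does occur. For $\tau=1$ and $\nu\equiv1\pmod3$, the type $(\nu-1)/(3\nu)$ is indifferent at equilibrium, and $X_1-X_1^*=1/(6\nu)$.

With the same cells, the rounded game (4) has $\rho=1/\nu^2$. Its error is at most $1/(2\nu^2)$ for every $\tau$. Lemma 3.2 shows that this gain costs only a factor polynomial in $T$ in any congestion game, however many routes it has.

## 6. Conclusion

For monotone games with $d$-dimensional linear types, and under SETH, the accuracy exponent of $\mathrm{EQ}_d$ is $d$ for arbitrary polytopes and $d/2$ for congestion games. The lower bounds also apply to any larger class of games that contains these. The algorithms use the ellipsoid method, and we make no claim about their practical speed.

Two questions remain open. First, our lower bounds ask for the aggregate with an error smaller than $\varepsilon$, except for congestion games with $d\le2$. For coarser outputs, rare types can be ignored and random sampling becomes relevant. We do not determine the exponent in that regime, nor the exact exponent for the distance to equilibrium in Corollary 4.1.

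Second, the rounded game relies on the type entering the cost linearly. We do not know whether a similar saving is possible when the action sets themselves vary continuously with the type, as they may in [13].
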